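# A short proof of superadditive duality and convex hull descriptions for bounded mixed-integer conic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ajayi, Gupte, Khademi and Schaefer describe the convex hull of a bounded mixed-integer conic set with nonnegative integer variables by linear inequalities. The inequalities come from a superadditive dual, applied after the constraints are put in packing form. We give a short, self-contained proof of their convex hull and strong duality theorems, with corrections to the printed statements that we show to be necessary. Penalizing the distance to the constraint cone yields one formula for dual certificates, and these certificates also separate points from the hull. The argument applies to any feasible formulation whose continuous relaxation is bounded, without packing or integrality assumptions on the data.

**Keywords.** Superadditive duality · Convex hull · Valid inequalities · Distance penalty

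## 1 Introduction

Let $\mathbf E$ be a Euclidean space, $\mathcal A\colon\mathbb R^n\to\mathbf E$ a linear map with columns $A_j=\mathcal A\mathbf e_j$, and $b\in\mathbf E$. Fix closed convex cones $K\subseteq\mathbf E$ and $\mathcal C_2\subseteq\mathbb R^{n-p}$, and put $\mathcal C=\mathbb R^p_+\times\mathcal C_2$. Writing $v\preccurlyeq_K v'$ for $v'-v\in K$, we study

$$z^*=\sup\{c^\top x: x\in X_{\rm int}\},\qquad X=\{x\in\mathcal C:\mathcal Ax\preccurlyeq_K b\},\qquad X_{\rm int}=X\cap(\mathbb Z^p\times\mathbb R^{n-p}).\tag{MICP}$$

Throughout, $X_{\rm int}$ is nonempty and $X_{\rm hull}$ is its closed convex hull. Subscripts $I$ and $C$ mark the integer and continuous blocks, so that $\mathcal Ax=\mathcal A_Ix_I+\mathcal A_Cx_C$. A star $\star$ denotes a dual cone or an adjoint, and $\mathbf E_{\rm int}$ is the lattice of vectors in $\mathbf E$ with integer coordinates.

Ajayi, Gupte, Khademi and Schaefer [AGKS22] introduced a dual of (MICP) and a family of inequalities for $X_{\rm hull}$, both indexed by a set $S$ of right-hand sides. Their main results say that, for bounded $X_{\rm int}$ and a suitable formulation and set $S$, the dual has no gap and the inequalities describe $X_{\rm hull}$.

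### 1.1 Our Contributions

We prove both results from a single construction. The original argument develops eight lemmas on value functions and builds separate certificates for formulations with and without equations. It then combines conic strong duality, linear programming duality and a conic projection theorem.

Our proof uses none of these steps. Apart from compactness, it needs two textbook facts:

- A point outside a nonempty closed convex set can be strongly separated from it [Roc70, Corollary 11.4.2].
- A real-valued concave function on a Euclidean space has a supergradient at every point [Roc70, Theorem 23.4].

The argument also gives a more general statement. Whenever $X$ is bounded, both conclusions hold for every $S$ that contains the integer columns and the partial sums of columns arising in feasible points (Theorem 2.1). The packing results of [AGKS22] follow by checking these two hypotheses (Theorem 2.2). Section 2.2 lists the corrections that the printed statements need.

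### 1.2 Related Work

The dual, the extended formulation, the packing transformation and the separate treatment of integer and continuous variables all come from [AGKS22]. That paper builds on Lasserre's description of integer hulls [Las04, Las05], and it contains the only earlier proof of these theorems that we know.

Our tool is also classical. Norm penalties for mixed-integer programs are studied in [BJ81, FAS17, BNP22], and penalties by distance to a cone in [GM26]. Lemma 3.1 is a standard estimate of this kind. The penalized value function is a Pasch–Hausdorff envelope [RW98, Chapter 9], a regularization used for mixed-integer problems in [ZS19].

Real-valued dual functions have been obtained from auxiliary value functions before; see [GR07], [KM19, Corollary 4] and [AKM24]. In particular, [AGKS22, Proposition 4.4] penalizes slacks in the equations of the integer part. What we add is to penalize the whole conic constraint, with the same weight in the integer and continuous parts. This removes the case distinctions and produces the continuous multipliers as supergradients.

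### 1.3 Background on Superadditive Duality

A function $f\colon S\to\mathbb R$ on $S\subseteq\mathbf E$ is *superadditive* if $f(\beta)+f(\beta')\le f(\beta+\beta')$ whenever all three arguments lie in $S$. It is *$K$-monotone* if $f(\beta)\le f(\beta')$ for all $\beta\preccurlyeq_K\beta'$ in $S$.

The duals of [MDV12, KM19] use such functions on all of $\mathbf E$ and treat continuous variables through directional derivatives. The dual of [AGKS22] uses one vector $y_\beta$ for each $\beta\in S$ instead. For $S$ containing $\mathbf 0,A_1,\dots,A_p$, it is

$$\begin{aligned}\nu_S^*=\inf_{f,y}\ &\sup_{\beta\in S}\big[f(\beta)+\langle b-\beta,y_\beta\rangle\big]\\ \text{s.t. }\ &f\text{ is superadditive and $K$-monotone on }S,\\ &f(\mathbf 0)=0,\qquad f(A_j)\ge c_j\quad(j\le p),\\ &y_\beta\in K^\star,\qquad \mathcal A_C^\star y_\beta-c_C\in\mathcal C_2^\star\quad(\beta\in S).\end{aligned}\tag{1}$$

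As in [AGKS22], strong duality means $\nu_S^*=z^*$. The infimum is not claimed to be attained.

## 2 Main Results and Outline

**Definition 1.** A set $S\subseteq\mathbf E$ is *admissible* if it contains $A_1,\dots,A_p$ and every vector $\mathcal A_Iv$ with $v\in\mathbb Z^p$ and $\mathbf 0\le v\le x_I$ for some $x\in X_{\rm int}$. In particular, $\mathbf 0\in S$.

Let $\chi_\beta$ be the unit vector of $\mathbb R^S$ indexed by $\beta$. The extended formulation of [AGKS22] is the following system, in which all indices lie in $S$:

$$\begin{aligned}&\sum_{j\le p}x_j\chi_{A_j}+\sum_{\beta+\beta'\in S}u^2_{\beta\beta'}(\chi_{\beta+\beta'}-\chi_\beta-\chi_{\beta'})+\sum_{\beta\preccurlyeq_K\beta'}u^3_{\beta\beta'}(\chi_{\beta'}-\chi_\beta)+u^4\chi_{\mathbf 0}-\sum_\beta u^5_\beta\chi_\beta=\mathbf 0,\\ &\sum_\beta u^5_\beta=1,\qquad \mathcal A_Cu^6_\beta-u^5_\beta(b-\beta)\preccurlyeq_K\mathbf 0\quad(\beta\in S),\qquad x_C-\sum_\beta u^6_\beta=\mathbf 0.\end{aligned}\tag{2}$$

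Here $x\in\mathcal C$, $u^2,u^3,u^5\ge\mathbf 0$, $u^4\in\mathbb R$ and $u^6_\beta\in\mathcal C_2$. If $S$ is infinite, $u$ has finite support.

Abbreviate (2) as $\mathscr Ax+\mathscr Bu\preccurlyeq_{\mathscr K}h$, and give its four groups of rows the multipliers $\pi=(f,t,y,w)$, in order. The *projection cone* $\Pi(S)$ consists of those $\pi\in\mathscr K^\star$ for which $\langle\pi,\mathscr Bu\rangle\ge0$ on the cone of allowed $u$. Reading off the coefficients of $u^2,\dots,u^6$ shows that $\pi\in\Pi(S)$ exactly when

$$\begin{aligned}&f\text{ is superadditive and $K$-monotone on }S,\qquad f(\mathbf 0)=0,\\ &f(\beta)+\langle b-\beta,y_\beta\rangle\le t,\qquad y_\beta\in K^\star,\qquad \mathcal A_C^\star y_\beta-w\in\mathcal C_2^\star\qquad(\beta\in S).\end{aligned}\tag{3}$$

The projected inequality $\langle\mathscr A^\star\pi,x\rangle\le\langle\pi,h\rangle$ is

$$\sum_{j\le p}f(A_j)x_j+w^\top x_C\le t.\tag{4}$$

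We call $S$ *exact* if $\nu_S^*=z^*$ for every $c$ and

$$X_{\rm hull}=\{x\in\mathcal C: x\text{ satisfies (4) for all }\pi\in\Pi(S)\}.$$

**Theorem 2.1.** *Let $S$ be admissible. Then (4) is valid for $X_{\rm hull}$ for every $\pi\in\Pi(S)$. If $X$ is bounded, then $S$ is exact.*

To state the results of [AGKS22], list the equations separately:

$$K=K'\times\{\mathbf 0\},\qquad \mathcal A=(\mathcal A',B),\qquad b=(b',d),\qquad d\in\mathbb R^m,\quad m\ge0.$$

Put $L=K'\times\mathbb R^m_+$ and $\mathcal D=L\cap(b-L)$. We call the formulation *weakly packing* if $\mathcal A(\mathcal C)\subseteq L$. The packing case of [AGKS22] has $m=0$.

For $\xi\in\operatorname{int}K'$, $\alpha\in\mathbb R^n$ and $\rho>0$, their transformed formulation has variables $(x,s)\in\mathcal C\times\mathbb R_+$, with $s$ continuous, and constraints

$$\mathcal A'x+(\alpha^\top x+s)\xi\preccurlyeq_{K'}b'+\rho\xi,\qquad Bx+(\alpha^\top x+s)\mathbf 1=d+\rho\mathbf 1,\qquad \alpha^\top x+s=\rho.\tag{5}$$

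Its set $\mathcal D$ is

$$\mathcal D_{\xi,\rho}=\big(K'\cap(b'+\rho\xi-K')\big)\times[\mathbf 0,d+\rho\mathbf 1]\times[0,\rho].$$

We require of $\alpha$ that

$$\alpha^\top x\ge0\quad\text{and}\quad\mathcal Ax+(\alpha^\top x)(\xi,\mathbf 1)\in L\qquad\text{for all }x\in\mathcal C.\tag{6}$$

When $\mathcal C\subseteq\mathbb R^n_+$, it suffices to check (6) on unit vectors. So (6) holds for the choice of $\alpha$ in [AGKS22], and also after rounding that choice up.

**Theorem 2.2** (Theorems 2.1 and 2.2 of [AGKS22], read as in Section 2.2).

1. *Suppose the formulation is weakly packing. Every integer variable with $A_j\notin\mathcal D$ vanishes on $X_{\rm int}$; delete these variables. Let $S=\mathcal D$, or let $S=\mathcal D\cap\mathbf E_{\rm int}$ if $A_1,\dots,A_p$ are integral. Then all inequalities (4) are valid for $X_{\rm hull}$. If $X_{\rm int}$ is bounded, then $S$ is exact.*

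2. *Suppose $X_{\rm int}$ is bounded, $\mathcal C_2$ is pointed and $\xi\in\operatorname{int}K'$. Then (6) has an integral solution. For every solution $\alpha$ and all large $\rho$, the set $\mathcal D_{\xi,\rho}$ is exact for (5). So is its set of integer points, if $A_1,\dots,A_p,\xi,\alpha$ are integral. In both cases the dual for the objective $(c,0)$ has value $z^*$, and substituting $s=\rho-\alpha^\top x$ in the hull description of (5) gives a description of $X_{\rm hull}$.*

### 2.1 Outline of the Proofs

Given $t>z^*$, we choose a penalty weight for which the penalized problem has value at most $t$. Its integer part supplies $f$, and supergradients of its continuous part supply the vectors $y_\beta$ (Section 3). This certificate is defined on all of $\mathbf E$, so it can be restricted to any $S$. Section 4 shows that it closes the duality gap and separates points from $X_{\rm hull}$, and then checks the hypotheses for packing formulations.

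### 2.2 Relation to the Original Statements

The printed statements in [AGKS22] need the following corrections and clarifications. None of the examples below is used in our proofs.

*The extended formulation.* Their equation (2a) omits the term $-\chi_{\beta'}$ from the column of $u^2_{\beta\beta'}$. Without it, the set $\{x\in\mathbb Z_+:x\le2\}$ admits the multipliers $f(0)=0$ and $f(1)=f(2)=t=1$, which give the false inequality $x\le1$. Also, the condition on $\mathscr B^\star\pi$ must refer to the dual of the cone of $u$, rather than to $K$.

*The packing form.* Validity with $S=\mathcal D$ can fail if the formulation is not weakly packing. Take $x_1-x_2\le1$ and $x_2\le1$, with $x_1\in\mathbb Z_+$ and $x_2\ge0$. Then $f(\beta)=\beta_1$, $t=1$, $y=\mathbf 0$, $w=0$ satisfy (3) on $\mathcal D=[0,1]^2$. The resulting inequality $x_1\le1$ cuts off the feasible point $(2,1)$.

*Boundedness.* Their duality theorem does not list boundedness, although its proof uses it. The hypothesis cannot be omitted. Let

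$$\mathcal C_2=\{(x_2,x_3,x_4)\ge\mathbf 0:x_4^2\le x_2x_3\},$$

and maximize $x_1+x_4$ subject to $x_1+x_2\le1$, $x_4\le1$ and $x_1\in\mathbb Z_+$. This is a full-dimensional packing problem with $z^*=1$, and $y_\beta=(0,1)$ satisfies the constraints on $y_\beta$ in (1). Testing those constraints on $(\varepsilon,1/\varepsilon,1)\in\mathcal C_2$ and letting $\varepsilon\to0$ shows that every feasible $y_\beta$ has second coordinate at least $1$. Taking $\beta=A_1=(1,0)$ gives $\nu^*_{\mathcal D}\ge2$.

*Conventions.* Their dual is defined only when $A_1,\dots,A_p\in S$, which explains the deletion in part 1. As in their Sections 2 and 4.3, part 2 takes $K'$ full-dimensional, applies the dual to the transformed formulation, and uses an integral $\xi$ for the integer version. Such a $\xi$ exists in every full-dimensional convex cone. The last factor of $\mathcal D_{\xi,\rho}$, which they do not display, belongs to the last equation of (5).

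## 3 Penalized Value Functions

Let $\delta(v)$ be the distance from $v$ to $K$. Because $K$ is a closed convex cone, $\delta$ is continuous, subadditive and positively homogeneous, and it vanishes exactly on $K$. Put $\Gamma=\mathbb Z^p_+\times\mathcal C_2$.

**Lemma 3.1.** *If $X$ is bounded and $t>z^*$, there is $M>0$ such that*

$$c^\top x-M\delta(b-\mathcal Ax)\le t\qquad\text{for all }x\in\Gamma.$$

*Proof.* Otherwise, for each integer $k\ge1$ there is $x^k\in\Gamma$ with

$$0\le\delta(b-\mathcal Ax^k)<(c^\top x^k-t)/k.$$

If a subsequence converges, its limit $x$ lies in $X_{\rm int}$ and satisfies $c^\top x\ge t>z^*$, which is impossible. Hence $\|x^k\|\to\infty$. Dividing by $\|x^k\|$ and passing to a subsequence gives a unit vector $r\in\mathcal C$ with $\delta(-\mathcal Ar)=0$. Then $X+\mathbb R_+r\subseteq X$, contradicting boundedness. ∎

**Proposition 3.2.** *If $X$ is bounded and $t>z^*$, there are $f$ and $y$ such that $(f,t,y,c_C)\in\Pi(\mathbf E)$ and $f(A_j)\ge c_j$ for all $j\le p$.*

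*Proof.* Take $M$ from Lemma 3.1 and set $P(v,x)=c^\top x-M\delta(v-\mathcal Ax)$. For $v\in\mathbf E$, define

$$f(v)=\sup_{x\in\mathbb Z^p_+\times\{\mathbf 0\}}P(v,x),\qquad g(v)=\sup_{x\in\{\mathbf 0\}\times\mathcal C_2}P(v,x).$$

Subadditivity of $\delta$ gives

$$P(v,x)+P(v',x')\le P(v+v',x+x').$$

Both index sets are closed under addition, so $f$ and $g$ are superadditive. The sum of the two index sets is $\Gamma$, so the same inequality and Lemma 3.1 give

$$f(\beta)+g(b-\beta)\le t\qquad\text{for all }\beta\in\mathbf E.\tag{7}$$

Choosing $x=\mathbf 0$ shows that $f,g\ge-M\delta$. With (7), this makes both functions real-valued. It also makes them nonnegative on $K$, so superadditivity implies that they are $K$-monotone and vanish at $\mathbf 0$. Since $P(\mathcal Ax,x)=c^\top x$, we also have

$$f(A_j)\ge c_j\quad(j\le p),\qquad g(\mathcal A_Cx_C)\ge c_C^\top x_C\quad(x_C\in\mathcal C_2).$$

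It remains to find $y$. Since $\mathcal C_2$ is a cone, $g$ is positively homogeneous, and hence concave. Fix $\beta$, put $\gamma=b-\beta$, and let $y_\beta$ be a supergradient of $g$ at $\gamma$:

$$g(v)\le g(\gamma)+\langle v-\gamma,y_\beta\rangle\qquad\text{for all }v\in\mathbf E.$$

The choices $v=\mathbf 0$ and $v=2\gamma$ give $\langle\gamma,y_\beta\rangle=g(\gamma)$. Therefore (7) reads $f(\beta)+\langle b-\beta,y_\beta\rangle\le t$, and $\langle v,y_\beta\rangle\ge g(v)$ for all $v$. Taking $v\in K$ gives $y_\beta\in K^\star$. Taking $v=\mathcal A_Cx_C$ with $x_C\in\mathcal C_2$ gives $\mathcal A_C^\star y_\beta-c_C\in\mathcal C_2^\star$. This verifies (3). ∎

## 4 Weak and Strong Duality

### 4.1 Proof of Theorem 2.1

*Validity.* Let $(f,t,y,w)\in\Pi(S)$ and $x\in X_{\rm int}$. Build $\beta=\mathcal A_Ix_I$ from $\mathbf 0$ by adding one column at a time. All columns and partial sums lie in $S$, so superadditivity gives $\sum_{j\le p}f(A_j)x_j\le f(\beta)$. Since $x_C\in\mathcal C_2$ and $\mathcal A_Cx_C\preccurlyeq_Kb-\beta$, the conditions (3) give

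$$w^\top x_C\le\langle\mathcal A_Cx_C,y_\beta\rangle\le\langle b-\beta,y_\beta\rangle\le t-f(\beta).$$

Adding the two bounds proves (4) on $X_{\rm int}$, and hence on $X_{\rm hull}$.

*Duality.* Call $(f,t,y,c_C)\in\Pi(S)$ a *certificate for $(c,t)$* if $f(A_j)\ge c_j$ for all $j\le p$. By (1), $\nu_S^*$ is the infimum of those $t$ for which a certificate exists. Because $x_I\ge\mathbf 0$ on $\mathcal C$, the inequality (4) of a certificate implies $c^\top x\le t$ on $\mathcal C$. Validity therefore gives $z^*\le\nu_S^*$.

Now let $X$ be bounded. Restricting the functions of Proposition 3.2 to $S$ gives a certificate for every $t>z^*$. Thus $\nu_S^*=z^*$.

*The hull.* Still assuming $X$ bounded, let $\bar x\in\mathcal C\setminus X_{\rm hull}$. By separation, there are $c$ and $t$ with

$$c^\top\bar x>t>\sup\{c^\top x:x\in X_{\rm int}\}.$$

A certificate for $(c,t)$ exists. Its inequality (4) implies $c^\top x\le t$ on $\mathcal C$, so it is violated by $\bar x$. ∎

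### 4.2 Proof of Theorem 2.2

*Part 1.* Let $x\in X_{\rm int}$, and let $v$ be integral with $\mathbf 0\le v\le x_I$. Then $\mathcal A_Iv\in L$, and

$$b-\mathcal A_Iv=(b-\mathcal Ax)+\mathcal A(x_I-v,x_C)\in K+L=L.$$

So $\mathcal A_Iv\in\mathcal D$. In particular, $x_j\ge1$ forces $A_j\in\mathcal D$, which justifies the deletion. After it, $\mathcal D$ is admissible, and so is $\mathcal D\cap\mathbf E_{\rm int}$ when the integer columns are integral.

By Theorem 2.1, it remains to show that $X$ is bounded whenever $X_{\rm int}$ is. Suppose $X$ is unbounded. Normalizing an unbounded sequence in $X$ gives a nonzero $r\in\mathcal C$ with $-\mathcal A'r\in K'$ and $Br=\mathbf 0$. Put $q=r_j\mathbf e_j$ if $r_j>0$ for some $j\le p$, and $q=r$ otherwise.

Both $q$ and $r-q$ lie in $\mathcal C$. Thus $Bq$ and $B(r-q)$ are nonnegative and sum to zero, so $Bq=\mathbf 0$. Moreover,

$$-\mathcal A'q=-\mathcal A'r+\mathcal A'(r-q)\in K'.$$

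Hence $-\mathcal Aq\in K$. A positive multiple of $q$ lies in $\Gamma$, and adding it repeatedly to a point of $X_{\rm int}$ shows that $X_{\rm int}$ is unbounded.

*Part 2.* Since $\mathcal C$ is pointed, $\mathcal C^\star$ has an integral interior point $a$. Then $a^\top x\ge\sigma\|x\|$ on $\mathcal C$ for some $\sigma>0$. As $(\xi,\mathbf 1)$ is interior to $L$, every large integer multiple of $a$ satisfies (6).

For any solution $\alpha$ of (6), the formulation (5) is weakly packing. Its right-hand side is a fixed vector plus $\rho(\xi,\mathbf 1,1)$, and $(\xi,\mathbf 1,1)$ is interior to $L\times\mathbb R_+$. So for large $\rho$, every integer column of (5) lies in $\mathcal D_{\xi,\rho}$ and no variable is deleted. These columns are integral if $A_1,\dots,A_p,\xi,\alpha$ are.

Using its last equation, (5) reduces to $\mathcal Ax\preccurlyeq_Kb$ and $s=\rho-\alpha^\top x$. Take also $\rho\ge\sup_{x\in X_{\rm int}}\alpha^\top x$. The mixed-integer points of (5) are then exactly the images of the points of $X_{\rm int}$ under the injective affine map $x\mapsto(x,\rho-\alpha^\top x)$. They form a bounded set, so part 1 applies. The map preserves objective values and carries $X_{\rm hull}$ onto the hull of (5), which gives the remaining claims. ∎

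**Remark 1.** If $X$ is bounded and $S$ is admissible, the projection of (2) onto $x$ is itself $X_{\rm hull}$. To lift $x\in X_{\rm int}$, let $u^2$ count the additions used to build $\beta=\mathcal A_Ix_I$ in Section 4.1. Set $u^4=u^5_\beta=1$ and $u^6_\beta=x_C$, with all other entries zero. The projection is convex, so it contains the compact set $\operatorname{conv}X_{\rm int}=X_{\rm hull}$. It also satisfies every inequality (4), so Theorem 2.1 gives equality.

**Remark 2.** If $S$ is finite, $\Pi(S)$ is a finite-dimensional closed convex cone. It is the sum of its lineality space and a pointed closed cone, and the latter is generated by its extreme rays [Roc70, Theorem 18.5]. Since (4) is linear in $\pi$, the lineality space and these extreme rays already give the full description.

**Remark 3.** For bounded $X_{\rm int}$, a finite exact set is available for arbitrary real data and cones after adding one row. Choose an integer $\rho\ge1$ such that $\mathbf 1^\top x_I\le\rho$ on $X_{\rm int}$, and append this inequality. A recession direction of the new relaxation has $r_I=\mathbf 0$, so a nonzero one would make $X_{\rm int}$ unbounded. Theorem 2.1 therefore applies with the admissible set $\{(\mathcal A_Iv,\mathbf 1^\top v):v\in\mathbb Z^p_+,\ \mathbf 1^\top v\le\rho\}$.
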